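# A deterministic partial bundle method with additive evaluation complexity for linearly constrained convex minimax problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minimization of the maximum of $m$ convex functions over a polyhedron in $\mathbb R^n$, where one evaluation returns the value and a subgradient of one component. Assuming a bounded level set, Tang, Chen and Jian proved that their partial bundle method reaches an approximate optimality condition with tolerances $\epsilon,\eta$ in finitely many steps. Under the same assumption, we give a deterministic method with feasible trial points that reaches the same condition after $O(n^2\log(2n)\,(m+n^2\Lambda))$ evaluations, where $\Lambda$ is logarithmic in $1/\epsilon$, $1/\eta$ and the scale of the problem. Thus the coefficient of $m$ does not depend on the accuracy. For 1-Lipschitz components on $[-1,1]^n$ and fixed $n$, this gives the optimal order $m+\log(1/\epsilon)$. For $n\ge16$ and $m\geq 2$, we also prove that every deterministic method needs $\Omega(n^2m/\log n)$ evaluations on this class at accuracy $(nm)^{-n^2}$. Only evaluations are counted: the internal computations are not claimed to take polynomial time.

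**Keywords** Minimax problems, Bundle method, Partial cutting-planes model, Oracle complexity, Centerpoint

**Mathematics subject classifications** 90C25, 90C47, 90C60

## 1. Introduction

This paper is concerned with the problem

$$\min\ f(x):=\max_{j\in J}f_j(x)\quad\text{s.t.}\quad x\in X:=\{x\in\mathbb R^n:\langle a_i,x\rangle\le b_i,\ i\in I\},\tag{1}$$

where $J=\{1,\dots,m\}$, $I=\{1,\dots,p\}$, and each $f_j:\mathbb R^n\to\mathbb R$ is convex. The constraints and a point $x^1\in X$ are given. The components are available only through *evaluations*: a query $(j,y)$ returns $f_j(y)$ and one element of $\partial f_j(y)$.

When $m$ is large, computing even one value of $f$ is expensive. Gaudioso et al. [10] therefore built a cutting-planes model from individual components. Tang, Chen and Jian [19] extended this approach to (1). Their main result [19, Theorem 2] states that, if the initial level set is bounded, their method stops after finitely many iterations with an aggregate subgradient of norm at most $\eta$ and an aggregate error at most $\epsilon$. It does not bound the number of evaluations.

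Such bounds are known for other methods. For a normalized problem, the center-of-gravity method uses $O(mn\log(1/\epsilon))$ evaluations [15], and cutting-plane methods can also supply certificates of accuracy [14]. Carmon et al. [5] and Asi et al. [2] developed randomized methods, leading to the dimension-free bound $\tilde O(m\epsilon^{-2/3}+\epsilon^{-2})$. Gladin et al. [11] save function values by sampling when many components are nearly active. In all these bounds, the coefficient of $m$ grows as $\epsilon\to0$.

Two earlier results avoid this growth, and they are the closest to ours. Gao et al. [9] find the largest of $m$ numbers from a finite universe $U$ with $\Theta(m+\log|U|)$ unary queries, which is a one-dimensional problem. Clarkson's randomized algorithm [7] uses an expected number of violation tests with leading term $O(nm)$, and for fixed $n$ it calls an exact solver for small subproblems $O(\log m)$ times. Charging one cutting-plane solve for each call gives order $m+\log m\log(1/\epsilon)$ in expectation. The derandomization by Chazelle and Matoušek [6] requires information about the constraints that evaluations do not provide.

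We show that a deterministic method using evaluations alone can separate the cost of $m$ from the cost of accuracy in every dimension. The results are as follows.

(i) With the assumption and stopping condition of [19], our method stops after
$$O\big(n^2\log(2n)\,(m+n^2\Lambda)\big)$$
evaluations (Theorem 1). Here $\Lambda$, defined in (8), grows like $\ln(1/\min\{\epsilon,\eta\})$. To our knowledge, no earlier deterministic bound for (1) has this additive form.

(ii) All trial points are feasible and the objective never increases along the stability centers. The method needs no Lipschitz constant, radius or optimal value.

(iii) For 1-Lipschitz components on $[-1,1]^n$ and fixed $n$, the complexity of deterministic methods with feasible trial points is $\Theta(m+\log(1/\epsilon))$ (Corollary 1).

(iv) On this class, for $n\ge16$, $m\ge2$ and $\epsilon\le(nm)^{-n^2}$, every deterministic method needs at least $n^2m/(40\log_2n)$ evaluations (Theorem 2). Hence the coefficient of $m$ in (i) is optimal among deterministic additive bounds, up to a factor $O(\log^2n)$.

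These are results on oracle complexity. Our constants are large, and we report no numerical experiments. In order of magnitude, (i) improves on the center-of-gravity bound when $m\gg n^3\log(2n)$ and $\Lambda\gg n\log(2n)$.

Section 2 collects the tools we need. Section 3 states the algorithm and its basic properties, and Section 4 proves the evaluation bound. Lower bounds are in Section 5, and Section 6 concludes. Norms and Lipschitz constants are Euclidean unless stated otherwise, and $d:=n+1$ throughout.

## 2. Preliminaries

### 2.1. Partial cutting-planes model and approximate optimality

Suppose that at each of the points $y^1,\dots,y^T$ we know the value $v_t$ and a subgradient $g^t$ of some component. The partial cutting-planes model of [10] is
$$\check f(y)=\max_{1\le t\le T}\{v_t+\langle g^t,y-y^t\rangle\}\le f(y).$$
At a stability center $x\in X$, the linearization errors are $\alpha_t=f(x)-v_t-\langle g^t,x-y^t\rangle\ge0$. For $\lambda$ in the unit simplex of $\mathbb R^T$ and $\mu\in\mathbb R^p_+$, put
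$$\hat g=\sum_t\lambda_tg^t+\sum_i\mu_ia_i,\qquad \hat\epsilon=\sum_t\lambda_t\alpha_t+\sum_i\mu_i(b_i-\langle a_i,x\rangle).$$
The stopping condition of [19] is
$$\|\hat g\|\le\eta,\qquad\hat\epsilon\le\epsilon.\tag{2}$$
Since $f(y)\ge f(x)+\langle\hat g,y-x\rangle-\hat\epsilon$ on $X$, it implies
$$f(x)\le f(y)+\eta\|y-x\|+\epsilon\qquad\text{for all }y\in X.\tag{3}$$

**Lemma 1.** *If $\check f(y)+\eta\|y-x\|\ge f(x)-\epsilon$ for all $y\in X$, then some $(\lambda,\mu)$ satisfies (2).*

*Proof.* The hypothesis says that
$$\inf_{y\in X}\ \max_{\lambda,\ \|u\|\le\eta}\Big\{\Big\langle\sum_t\lambda_tg^t-u,\ y-x\Big\rangle-\sum_t\lambda_t\alpha_t\Big\}\ge-\epsilon .$$
The pair $(\lambda,u)$ ranges over a compact convex set, so the two operations can be interchanged [18, Corollary 37.3.2]. The resulting maximum is attained by upper semicontinuity. For a maximizer, put $c=\sum_t\lambda_tg^t-u$. Then
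$$\min_{y\in X}\langle c,y-x\rangle\ge\sum_t\lambda_t\alpha_t-\epsilon.$$
By linear programming duality, this minimum equals $-\sum_i\mu_i(b_i-\langle a_i,x\rangle)$ for some $\mu\ge0$ with $c+\sum_i\mu_ia_i=0$. Hence $\hat g=u$ and $\hat\epsilon\le\epsilon$. ∎

### 2.2. Centerpoints and sign patterns

We use two classical theorems.

**Rado's theorem** [16]. *For every nonzero finite Borel measure on $\mathbb R^n$, there is a point such that each closed halfspace containing it carries at least the fraction $1/d$ of the total mass.*

Such a point is called a *centerpoint*; see [3] for its use in cutting-plane methods. We choose centerpoints by a fixed rule. If the measure is concentrated on $X$, its centerpoints lie in $X$, because every point outside $X$ belongs to a closed halfspace disjoint from $X$.

**Warren's theorem** [20]. *If $s\ge q$, then $s$ real polynomials of degree at most two in $q$ variables realize at most $(8es/q)^q$ sign vectors in $\{-1,1\}^s$.*

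### 2.3. A reference measure

Let vol denote Lebesgue measure on the affine hull of $X$, and put $X_s=\{y\in X:\|y-x^1\|\le s\}$. Let $\nu$ be the probability measure on $X$ with density proportional to $(1+\|y-x^1\|)^{-d}$.

**Lemma 2.** *The measure $\nu$ is well defined. If $R\ge0$, $w\in X_{R+1}$ and $0<\theta\le1$, then*
$$\nu\big((1-\theta)w+\theta X_1\big)\ge\Big(\frac{\theta}{2(R+2)}\Big)^{d}.$$

*Proof.* Convexity gives $\operatorname{vol}X_1>0$ and $\operatorname{vol}X_s\le(1+s)^n\operatorname{vol}X_1$. The normalizing constant is therefore
$$\int_0^\infty d\,(1+s)^{-d-1}\operatorname{vol}(X_s)\,\mathrm ds\le d\operatorname{vol}X_1 .$$
The set in the statement lies in $X_{R+1}$ and has volume at least $\theta^n\operatorname{vol}X_1$. Its measure is thus at least $\theta^n(R+2)^{-d}/d$, and $d\le2^d$. ∎

## 3. The algorithm

The algorithm performs *sweeps* of increasing length. In a sweep of $T$ iterations, iteration $t$ evaluates some components at a point $y^t$ and records the largest value $v_t$ found. We first explain how these components are selected. Put
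$$B=\lceil120\,d\log_2d\rceil,\qquad \gamma=\frac1{128(B+1)d},\qquad K=1+\frac1\gamma=O(n^2\log(2n)).\tag{4}$$

For an affine function $\ell$ on $\mathbb R^n$, define
$$H(\ell)=\{t\in\{1,\dots,T\}:\ \ell(y^t)>v_t\}.$$
If $\ell\le f_j$, then $f_j$ was not evaluated at any time in $H(\ell)$. We want $H(\ell)$ to be small for every affine minorant of every component. To achieve this, we evaluate a component more often whenever the data leave room for a minorant with large $H(\ell)$.

An *interval* is a set of at most $T$ consecutive integers whose first element lies in $\{1,\dots,T\}$. A *table* $\pi$ assigns an element $\pi(j,W)\in W$ to every $j\in J$ and every interval $W$.

**The schedule.** Each component $j$ has its own consecutive *windows* $W_1,W_2,\dots$, starting at time 1. Their lengths are $|W_i|=\lceil h_i\rceil$, where $h_1=\gamma T$. The component is *scheduled* at those times $\pi(j,W_i)$ that do not exceed $T$.

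When $W_i$ ends at a time before $T$, let $\mathcal P$ consist of the windows of $j$ since its last alarm (or since the start), including $W_i$. The component raises an *alarm* if there is an affine $\ell$ with
$$\pi(j,W)\notin H(\ell)\ \text{ for all }W\in\mathcal P,\qquad\sum_{W\in\mathcal P}\frac{|W\cap H(\ell)|}{|W|}\ge B.\tag{5}$$
It then opens its next window, with
$$h_{i+1}=\begin{cases}h_i/2&\text{after an alarm},\\(1+\gamma)h_i&\text{otherwise}.\end{cases}\tag{6}$$
Test (5) involves only pairs $(y^t,v_t)$ that are already known, and it costs no evaluations.

A table is *good* if, for **every** sequence $(y^t,v_t)_{t\le T}$ in $\mathbb R^n\times\mathbb R$, the components raise fewer than $m+T$ alarms in total. Lemma 6 will show that good tables exist.

**Algorithm 1**

**Step 0. Initialization.** Choose $x^1\in X$, $\epsilon>0$ and $\eta>0$. Evaluate all components at $x^1$. Set $x:=x^1$ and $k:=\lceil m/(8d)\rceil$.

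**Step 1. New sweep.** Set $T:=8dk$. Start the schedule with the lexicographically first good table for $T$. Empty the bundle, and set $\nu_1:=\nu$ and $r:=1$.

**Step 2. Trial point finding (round $r$).** Set $\sigma:=\nu_r/\nu_r(X)$. For $t=(r-1)d+1,\dots,rd$:

(a) Let $y^t$ be a centerpoint of $\sigma$.

(b) Evaluate at $y^t$ the component $f_1$ and all components scheduled at time $t$. Let $v_t$ be the largest value obtained, and let $g^t$ be the subgradient returned by the first component attaining it. Add $(y^t,v_t,g^t)$ to the bundle and advance the schedule.

(c) Put $D_t=\{y:\langle g^t,y-y^t\rangle\ge0\}$ and
$$\sigma_t:=\frac{\sigma|_{D_t}}{2d\,\sigma(D_t)},\qquad\sigma:=\sigma-\sigma_t .$$

**Step 3. Reweighting.** Let $\bar v_r$ be the $\lceil d/2\rceil$-th smallest value $v_t$ of round $r$. Let $U_r$ be the union of the sets $D_t$ of this round with $v_t\ge\bar v_r$, and set $\nu_{r+1}:=\nu_r-\frac12\nu_r|_{U_r}$. If $r<8k$, increase $r$ by one and go to Step 2.

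**Step 4. Descent test.** Let $\tau$ be the $k$-th smallest of $\bar v_1,\dots,\bar v_{8k}$, and put $L=\{t:v_t\le\tau\}$. Let $z$ be a centerpoint of the points $y^t$, $t\in L$, counted with multiplicity. Evaluate all components at $z$. If $f(z)<f(x)$, set $x:=z$.

**Step 5. Stopping criterion.** If some $(\lambda,\mu)$ satisfies (2) for the center $x$ and the current bundle, return $(x,\lambda,\mu)$ and STOP. Otherwise set $k:=2k$ and go to Step 1.

The next three lemmas describe one sweep. They hold for any table, good or not.

**Lemma 3** (Schedule property). *Fix a component $j$ and any sequence $(y^t,v_t)_{t\le T}$.*

*(i) If $j$ opens its $q$-th window after raising $c$ alarms, then $|W_q|\le T$ and $q\le(c+1)K$.*

*(ii) If $\ell$ is affine and $j$ is scheduled at no time in $H(\ell)$, then $|H(\ell)|<T/(16d)$.*

*Proof.* (i) Let $A$ be the set of indices $i<q$ for which $W_i$ ended with an alarm. Summing the increments in (6) and using $\sum_{i<q}h_i\le T$, we get
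$$h_q+\frac12\sum_{i\in A}h_i=h_1+\gamma\sum_{i<q,\ i\notin A}h_i\le2\gamma T.\tag{7}$$
In particular, $|W_q|\le T$ and $(1+\gamma)^{q-1-c}2^{-c}=h_q/h_1\le2$. Since $(1+\gamma)^{1/\gamma}\ge2$, it follows that $q-1-c\le(c+1)/\gamma$, as required.

(ii) Let $W_q$ be the window containing $T$. Split $W_1,\dots,W_q$ into *phases* by cutting after each alarm, and consider a phase with last window $W_i$.

The sum of $|W\cap H(\ell)|/|W|$ over the windows of this phase other than $W_i$ is less than $B$. Otherwise $\ell$ would have caused an alarm at the end of $W_{i-1}$. The sum over the whole phase is therefore less than $B+1$.

A window of length one is disjoint from $H(\ell)$, since its only time is scheduled. Any longer window $W_l$ of the phase satisfies $|W_l|\le2h_l\le2h_i$. Hence the phase contains fewer than $2(B+1)h_i$ elements of $H(\ell)$. By (7), the numbers $h_i$ belonging to the last windows of the phases sum to at most $4\gamma T$. Thus
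$$|H(\ell)|<8(B+1)\gamma T=T/(16d).\qquad∎$$

**Lemma 4** (Cut property). *Steps 2 and 3 are well defined, all $y^t$ lie in $X$, and the model at the end of the sweep satisfies*
$$\nu\{y\in X:\check f(y)<\tau\}\le e^{-0.3k}.$$

*Proof.* Each $\sigma_t$ has mass $1/(2d)$, so $\sigma$ has mass at least $1/2$ throughout a round. The set $D_t$ is either $\mathbb R^n$ or a closed halfspace containing $y^t$. Hence $\sigma(D_t)\ge1/(2d)$ and $\sigma_t\le\sigma$. All the measures are therefore nonnegative and concentrated on $X$, and $y^t\in X$.

At least $d/2$ iterations of round $r$ have $v_t\ge\bar v_r$. Their measures $\sigma_t$ are concentrated on $U_r$, and their sum is at most $\nu_r/\nu_r(X)$. Thus $\nu_r(U_r)\ge\nu_r(X)/4$, which gives
$$\nu_{8k+1}(X)\le(7/8)^{8k}\le e^{-k}.$$

Let $Y=\{y\in X:\check f(y)<\tau\}$. Every $y\in U_r$ satisfies $\check f(y)\ge\bar v_r$. So $U_r$ meets $Y$ only if $\bar v_r<\tau$, and this happens in fewer than $k$ rounds. Consequently $2^{-k}\nu(Y)\le\nu_{8k+1}(Y)\le e^{-k}$. Finally, $2/e<e^{-0.3}$. ∎

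**Lemma 5** (Feasible descent property). *The point $z$ of Step 4 satisfies $z\in X$ and $f(z)\le\tau$.*

*Proof.* At least $k$ rounds have $\bar v_r\le\tau$, and each contributes at least $d/2$ indices to $L$. Hence $|L|\ge T/16$. Also $z\in X$, since all $y^t$ lie in $X$.

Suppose that $f_j(z)>\tau$ for some $j$, and let $\ell$ be a linearization of $f_j$ at $z$. Whenever $j$ is scheduled at time $t$, we have $\ell(y^t)\le f_j(y^t)\le v_t$. Lemma 3(ii) gives $|H(\ell)|<T/(16d)$.

On the other hand, $z$ is a centerpoint, so at least $|L|/d\ge T/(16d)$ indices $t\in L$ satisfy
$$\ell(y^t)\ge\ell(z)>\tau\ge v_t.$$
All of them belong to $H(\ell)$, a contradiction. ∎

**Remark 1.**

(1) A central cut obtained from only some components can exclude the minimizer when $v_t$ is below the optimal value. For this reason Step 3 halves weights instead of deleting points, a device taken from searching with lies [17] and the weighted majority algorithm [13]. Step 2(c) credits every cut with the same mass. This lets us put a constant fraction of the iterations in $L$, independently of $n$.

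(2) Lemma 3(ii) says that the evaluation times of each component form a net for the sets $H(\ell)$, in the sense of Haussler and Welzl [12]. Lemma 5 is in the spirit of the geometric overlap properties of Fox et al. [8], where one point lies in a positive fraction of a family of convex hulls. Here every component must be covered, which is the purpose of the alarms.

(3) Goodness of a table is a first-order statement over the reals that does not involve the functions or the constraints. By Tarski's decision procedure, the table in Step 1 can be found by a finite search without evaluations. Step 5 is a convex quadratic program. Centerpoints are assumed to be computed exactly, as centroids are in the center-of-gravity method.

## 4. Global convergence

We make the same assumption as [19].

**Assumption 1.** The set $\Gamma=\{x\in X:f(x)\le f(x^1)\}$ is bounded.

Then (1) has a finite optimal value $f^*$, attained in $\Gamma$. By Step 4, all stability centers lie in $\Gamma$. Put
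$$R=\max_{y\in\Gamma}\|y-x^1\|,\quad V=\max_{y\in X_1}f(y)-f^*,\quad\rho=\min\{\epsilon,\eta\},\quad\Lambda=\ln\big(4(R+2)(1+V/\rho)\big).\tag{8}$$
The algorithm does not use $R$, $V$ or $\Lambda$. Two claims remain to be proved:

(a) good tables exist;

(b) a sweep with $k\ge4d\Lambda$ passes the stopping test.

The proof of (a) combines the double sampling argument for nets [12] with the use of Warren's theorem to count sign matrices of low rank, as in [1].

**Lemma 6.** *Choose the entries $\pi(j,W)\in W$ independently and uniformly. Then $\pi$ is good with probability at least $1-2^{-(m+T)}$.*

*Proof.* Put $F=m+T$. Suppose that a table and a sequence produce at least $F$ alarms, and keep the first $F$, breaking ties by the component index. For each component, write a binary word indicating which of its windows ended with an alarm, up to its last kept alarm. The word is empty if there is no such alarm. Call the list of these $m$ words a *pattern*.

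*Counting patterns.* By Lemma 3(i), a word with $c_j$ ones has length at most $c_jK$. The concatenation of the words thus has length at most $KF$. Every nonempty word ends in a one, so the pattern is determined by $(c_1,\dots,c_m)$ and the positions of the ones in the concatenation. As $m\le F$, the number of patterns is at most
$$\binom{m+F-1}{F}\binom{KF}{F}\le(4eK)^F.\tag{9}$$

*The event associated with a pattern.* Fix a pattern. By (6), it determines the corresponding windows without reference to the table. We obtain a set $E$ of at most $KF$ distinct pairs $\omega=(j,W_\omega)$, partitioned into $F$ phases $E_1,\dots,E_F$.

Call a family $(S_\omega)_{\omega\in E}$ *admissible* if there are a sequence $(y^t,v_t)_{t\le T}$ and affine functions $\ell_1,\dots,\ell_F$ such that $S_\omega=W_\omega\cap H(\ell_l)$ whenever $\omega\in E_l$. By (5), a table can produce the fixed pattern only if the following event $\mathcal A$ occurs: some admissible family satisfies
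$$\pi(\omega)\notin S_\omega\ \text{ for all }\omega\in E,\qquad\sum_{\omega\in E}\frac{|S_\omega|}{|W_\omega|}\ge BF.\tag{10}$$

*Double sampling.* Let $\pi'$ be an independent copy of $\pi$. Let $\mathcal A'$ be the event that some admissible family has $\pi(\omega)\notin S_\omega$ for all $\omega$, and $\pi'(\omega)\in S_\omega$ for at least $BF/2$ pairs $\omega$.

For each $\pi\in\mathcal A$, fix a family satisfying (10). The number of $\omega$ with $\pi'(\omega)\in S_\omega$ is a sum of independent Bernoulli variables. Its mean is at least $BF\ge8$ and its variance is at most its mean. By Chebyshev's inequality, it is at least $BF/2$ with probability at least $1/2$. Hence $\Pr(\mathcal A)\le2\Pr(\mathcal A')$.

Swapping $\pi(\omega)$ and $\pi'(\omega)$ independently with probability $1/2$ does not change the joint distribution. Fix the $2|E|$ times before the swaps. Each admissible family determines a vector of $2|E|$ bits, recording which of these times lie in their sets $S_\omega$.

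Each bit records whether a polynomial $\ell_l(y^t)-v_t$ is positive. These polynomials have degree two in the coordinates of the sequence and the coefficients of the $\ell_l$, altogether $d(T+F)\le2dF$ variables. Increasing all $v_t$ slightly makes the polynomials nonzero without changing any bit. After repeating polynomials and adding unused variables, Warren's theorem applies with $s=2KF$ and $q=2dF$. The number of bit vectors is therefore at most
$$(8eK/d)^{2dF}\le(4eK)^{2dF}.$$
For a fixed vector with at least $BF/2$ ones, the probability that the swaps put all its ones on the side of $\pi'$ is at most $2^{-BF/2}$. Thus
$$\Pr(\mathcal A)\le2(4eK)^{2dF}2^{-BF/2}.$$

*Summing over patterns.* By (9), the table fails to be good with probability at most
$$2\big[(4eK)^{2d+1}2^{-B/2}\big]^F.$$
From (4) and $d\ge2$, we have $B+1\le121d^2$ and $K\le129\cdot121\,d^3$. Hence $4eK\le2^{18}d^3\le d^{21}$. Also $2d+1\le2.5d$ and $2^{B/2}\ge d^{60d}$. The bracket is thus at most $d^{-7.5d}\le1/4$, and the failure probability is at most $2^{-F}$. ∎

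We turn to claim (b).

**Lemma 7.** *Under Assumption 1, a sweep with $k\ge4d\Lambda$ ends with STOP.*

*Proof.* Let $x$ be the center after Step 4. Then $x\in\Gamma$, and $f(x)\le\tau$ by Lemma 5. Suppose that the algorithm does not stop. By Lemma 1, some $y\in X$ satisfies
$$\check f(y)<f(x)-\epsilon-\eta\|y-x\|.$$
If $\|y-x\|\le1$, put $w=y$. Otherwise put $w=x+(y-x)/\|y-x\|$; in this case convexity and $\check f(x)\le f(x)$ give $\check f(w)\le f(x)-\eta$. In both cases,
$$w\in X_{R+1},\qquad\check f(w)\le f(x)-\rho.$$

Every $u\in X_1$ satisfies $\check f(u)\le f^*+V\le f(x)+V$. With $\theta=\rho/(2(\rho+V))$, we obtain
$$\check f((1-\theta)w+\theta u)\le f(x)-\rho+\theta(\rho+V)=f(x)-\rho/2<\tau.$$
Lemmas 2 and 4 now give
$$e^{-d\Lambda}=\Big(\frac\theta{2(R+2)}\Big)^d\le\nu\{\check f<\tau\}\le e^{-0.3k}\le e^{-1.2d\Lambda},$$
which is impossible. ∎

We can now prove the main result.

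**Theorem 1.** *Let the components in (1) be convex and let Assumption 1 hold. For any $\epsilon,\eta>0$, Algorithm 1 evaluates components only at points of $X$, and it stops at a point $x\in\Gamma$ with multipliers satisfying*
$$\|\hat g\|\le\eta,\qquad\hat\epsilon\le\epsilon.$$
*In particular, $f(x)-f^*\le\epsilon+2R\eta$. The total number of evaluations is at most*
$$7K\big(m+64(n+1)^2\Lambda\big)=O\big(n^2\log(2n)\,(m+n^2\Lambda)\big).$$

*Proof.* Lemmas 4–6 show that every sweep is well defined and uses feasible points. By Lemma 7, the algorithm stops. The estimate for $f(x)-f^*$ follows from (3), because $x$ and a minimizer both lie in $\Gamma$.

Every sweep has $T\ge m$. Its table is good, so Lemma 3(i) bounds the total number of windows by $K(2m+T)\le3KT$. Each window causes at most one evaluation. There are at most $T$ further evaluations of $f_1$, and $m$ evaluations in Step 4. A sweep therefore costs at most $(3K+2)T$.

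The last sweep either is the first one, with $T\le m+8d$, or has $k<8d\Lambda$. In both cases its length is at most $T^*:=m+64d^2\Lambda$. The lengths double, so their sum is at most $2T^*$. Including Step 0, the total cost is at most
$$m+2(3K+2)T^*\le7KT^*.\qquad∎$$

## 5. Lower bounds

We now show that a nearly quadratic coefficient of $m$ is unavoidable for deterministic methods.

A *normalized instance* in $\mathbb R^N$ consists of $m$ nonnegative convex 1-Lipschitz functions on $\mathbb R^N$ with a common zero in $[-1,1]^N$, together with a choice of subgradient for each function at each point. Call $(N,Q,\delta)$ *hard* if every deterministic method making at most $Q$ evaluations returns, on some normalized instance, a point with $f(x)\ge\delta$. Here the queries and the output may be anywhere in $\mathbb R^N$.

The triple $(N,0,1)$ is hard for every $N\ge1$. Indeed, one can take all components equal to the distance from the first coordinate to $1$, or all equal to its distance to $-1$.

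Fix $n\ge16$ and $m\ge2$, and in this section put
$$P=\lfloor n/4\rfloor,\qquad r=\lfloor\log_2n\rfloor+1,\qquad\kappa=(nm)^{-2}.$$
The next lemma forces $\Omega(nm)$ evaluations while using up only $r$ dimensions. Its first part follows the resisting oracle of Woodworth and Srebro [21], which gives each new link of a chain to the components not queried in the current round. Chains hidden among components also appear in [5]. The remaining parts make almost all dimensions available again.

**Lemma 8.** *Let $n/2\le N\le n$. If $(N-r,Q,\delta)$ is hard, then so is $(N,\ Q+P\lfloor m/2\rfloor,\ \kappa^n\delta)$.*

*Proof.* Fix a method in $\mathbb R^N$ with the stated budget. We may assume that it uses the whole budget and never repeats a query. Write $x=(x_0,x_1,\dots,x_P)$, where $x_0\in\mathbb R^{N-2P}$ and $x_1,\dots,x_P\in\mathbb R^2$. Put
$$\phi(x)=\max\{0,\|x_0\|-1,\dots,\|x_P\|-1\},\qquad s=\kappa^{P+2}.$$
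We answer queries from current functions, all initially equal to $\phi$. We will increase a function only in ways that preserve its values at the points where it has been queried. Earlier subgradients then remain valid as well.

*Building a chain.* Divide the first $P\lfloor m/2\rfloor$ queries into $P$ rounds of equal length. After round $k$, choose a unit vector $u_k\in\mathbb R^2$ making an angle of at least $\pi/(nm)$ with every nonzero $k$-th block queried so far. This is possible because there have been fewer than $nm$ queries. Define
$$\xi_k(x)=1-\langle u_k,x_k\rangle,\qquad\xi_0=0,\qquad\Delta_k=\kappa^k\xi_k-\kappa^{k-1}\xi_{k-1}.$$
Each $\Delta_k$ is affine and 1-Lipschitz, and $\xi_k\le2+\phi$ everywhere. Since $\cos(\pi/(nm))\le1-2\kappa$ and $\|x_k\|\le1+\phi(x)$,
$$\xi_k(x)\ge2\kappa(1+\phi(x))-\phi(x)\qquad\text{at all points queried in rounds }1,\dots,k.\tag{11}$$

Give *link $k$* to every component not queried in round $k$, by replacing that component with its maximum with $\Delta_k-s$. For $k=1$, these components have never been queried. For $k\ge2$, inequality (11) for $k-1$ shows that at their earlier query points
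$$\Delta_k\le\kappa^{k-1}\big(\kappa(2+\phi)-2\kappa(1+\phi)+\phi\big)\le\phi.$$
Thus all answers are preserved. Let $\psi_j\ge\phi$ be the functions after round $P$.

*Covering the chain by few components.* Every link is held by at least half of the components. Hence, for any set of links, some component holds at least half of them. A greedy choice gives a set $J_0\subseteq J$ that covers all links and satisfies
$$|J_0|\le\lfloor\log_2P\rfloor+1\le\min\{P,r-2\}.$$
Assign each link to one member of $J_0$ holding it. Let $A_j$ be the sum of the $\Delta_k$ assigned to $j$, so that $\sum_{j\in J_0}A_j=\kappa^P\xi_P$. Put
$$\bar x=\big(0,(1-s/2)u_1,\dots,(1-s/2)u_{P-1},u_P\big).$$
Then $\xi_P(\bar x)=0$ and $|\Delta_k(\bar x)|\le s/2$ for all $k$. Define
$$\chi_j=A_j-A_j(\bar x)-\frac{\kappa^P}{2|J_0|}\xi_P\quad(j\in J_0),\qquad\chi_j=0\quad(j\notin J_0).$$
These functions satisfy
$$\sum_{j\in J_0}\chi_j=\tfrac12\kappa^P\xi_P.\tag{12}$$
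For $j\in J_0$, we have $A_j\le P(\psi_j+s)$ and $|A_j(\bar x)|\le Ps/2$. Together with (11) and $\frac32P^2\kappa\le1$, this gives, at every point queried so far,
$$\chi_j\le P\psi_j+\tfrac32Ps-\kappa^{P+1}/P+\phi\le(P+1)\psi_j.\tag{13}$$

*Inserting a smaller instance.* Consider the directions whose last block is zero and along which all $A_j$, $j\in J_0$, are constant. They form a subspace of codimension at most $r$. Let $M$ be an $(N-r)\times N$ matrix with orthonormal rows in this subspace, and put
$$\zeta=\frac s{2n},\qquad\beta=\frac{\kappa\zeta}{2n},\qquad w(x)=\frac{M(x-\bar x)}\zeta .$$
For any normalized instance $(\tilde f_j)$ in $\mathbb R^{N-r}$, define
$$f_j(x)=\max\Big\{\psi_j(x),\ \frac{\chi_j(x)}{P+1},\ \frac{\beta\tilde f_j(w(x))-\xi_P(x)}2\Big\}.\tag{14}$$
These functions are nonnegative, convex and 1-Lipschitz.

They also agree with all answers given so far. For the second term in (14), this follows from (13). For the third, use $\tilde f_j(w)\le\|w\|+\sqrt n$ and
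$$\|x-\bar x\|\le\sqrt{P+1}\,(2+\phi(x))\le n(1+\phi(x)).$$
These imply $\beta\tilde f_j(w(x))\le2\kappa(1+\phi(x))$. By (11), the third term is then at most $\phi/2$ at every earlier query point.

Next, let $w^*\in[-1,1]^{N-r}$ be a common zero of the $\tilde f_j$, and put $x^*=\bar x+\zeta M^{\mathsf T}w^*$. Then $\|x^*-\bar x\|\le s/2$ and $x^*_P=u_P$. It follows that
$$\phi(x^*)=0,\qquad\Delta_k(x^*)\le s,\qquad\xi_P(x^*)=\chi_j(x^*)=0,\qquad w(x^*)=w^*.$$
So $x^*\in[-1,1]^N$ is a common zero of the $f_j$, and (14) is a normalized instance.

*Comparing the objectives.* Write $\tilde f=\max_j\tilde f_j$. By (12) and (14), every $x$ satisfies $\xi_P(x)\le2P(P+1)\kappa^{-P}f(x)$. Therefore
$$\beta\tilde f(w(x))\le2f(x)+\xi_P(x)\le\kappa^{-P-1}f(x).$$
Since $\beta\ge\kappa^{P+4}$ and $2P+5\le n$, we conclude that
$$f(x)\ge\kappa^n\tilde f(w(x)).\tag{15}$$

Everything in (14) except the $\tilde f_j$ was fixed during the first $P$ rounds. With a fixed rule for ties, each remaining query can be answered using one evaluation of the smaller instance. Continuing the method and applying $w$ to its output thus defines a deterministic method in $\mathbb R^{N-r}$ with at most $Q$ evaluations. On some normalized instance its output has $\tilde f\ge\delta$, and (15) completes the proof. ∎

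**Theorem 2.** *Let $n\ge16$, $m\ge2$ and $0<\epsilon\le(nm)^{-n^2}$. Suppose that a deterministic method finds $x\in X=[-1,1]^n$ with $f(x)-f^*\le\epsilon$ whenever the components are convex and 1-Lipschitz. Then on some such problem it makes at least*
$$\frac{n^2m}{40\log_2n}$$
*evaluations, even if it may query points outside $X$.*

*Proof.* Put $S=\lfloor n/(2r)\rfloor+1$. Then $S<n/2$, $n-(S-1)r\ge n/2$ and $n-Sr\ge n/2-r\ge1$. Start from the hard triple $(n-Sr,0,1)$ and apply Lemma 8 a total of $S$ times. It follows that
$$\big(n,\ SP\lfloor m/2\rfloor,\ (nm)^{-2nS}\big)$$
is hard. Normalized instances have $f^*=0$, and $(nm)^{-2nS}>\epsilon$. Finally, $r\le\frac54\log_2n$ gives
$$SP\lfloor m/2\rfloor\ge\frac n{2r}\cdot\frac n5\cdot\frac m3\ge\frac{n^2m}{40\log_2n}.\qquad∎$$

Let $\mathcal N(n,m,\epsilon)$ be the least worst-case number of evaluations with which a deterministic method using feasible trial points attains $f(x)-f^*\le\epsilon$, for convex 1-Lipschitz components and $X=[-1,1]^n$.

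**Corollary 1.** *Let $0<\epsilon\le1/2$.*

*(i) For all $n$ and $m$, $\ \mathcal N(n,m,\epsilon)=O\big(n^2\log(2n)\,(m+n^2\log(n/\epsilon))\big)$.*

*(ii) For each fixed $n$, $\ \mathcal N(n,m,\epsilon)=\Theta(m+\log(1/\epsilon))$.*

*(iii) If $n\ge16$ and $\mathcal N(n,m,\epsilon)\le A_nm+A_n'\log(1/\epsilon)$ for all $m$ and $\epsilon$, then $A_n\ge n^2/(40\log_2n)$.*

*Proof.* (i) Apply Theorem 1 with $x^1=0$ and tolerances $\epsilon/2$ and $\epsilon/(4\sqrt n)$. Here $R\le\sqrt n$ and $V\le2\sqrt n$.

(ii) The upper bound is (i). At least $m$ evaluations are necessary: if every answer is zero and one component is never evaluated, that component may be the distance from the first coordinate to either $1$ or $-1$. Moreover, minimizing a single convex function on $[-1,1]^n$ that is 1-Lipschitz in the maximum norm takes $\Omega(n\log(1/\epsilon))$ evaluations as $\epsilon\to0$ [15], [4, Theorem IV.2]. Such a function is also 1-Lipschitz in the Euclidean norm, and we may take all components equal to it.

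(iii) Apply Theorem 2 with $\epsilon=(nm)^{-n^2}$, divide by $m$, and let $m\to\infty$. ∎

## 6. Conclusions

For linearly constrained convex minimax problems with a bounded level set, the stopping condition of [19] can be reached deterministically at an evaluation cost that is additive in the number of components and the logarithm of the inverse accuracy. For Lipschitz components on a box, the resulting order is optimal in every fixed dimension, and the coefficient of $m$ is optimal among deterministic additive bounds up to a factor $O(\log^2n)$.

Two questions remain open. The coefficient of $\log(1/\epsilon)$ is $O(n^4\log(2n))$, while the lower bound quoted for it is $\Omega(n)$. We also do not know a deterministic polynomial-time implementation with the same evaluation count.
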